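# Adaptively Robust Watermarks from Any Pseudorandom Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many watermarks for language models are proved robust against a user who sees one response and edits it. Real users see many responses, query the detector, and collude. Cohen, Hoover, and Schoenbach introduced *adaptive robustness* and showed that a scheme can meet the one-response guarantee without it. At constant error rates, adaptive robustness has since been proved only for particular constructions.

We show that, for substitution errors, it can always be obtained generically. Suppose that the key holder of a pseudorandom code can distinguish, with inverse-polynomial advantage, a uniform string from a codeword subjected to *random* bit flips at rate $p<1/2$. For every $\delta<p$, we compile this code into an *ideal* pseudorandom code, which corrects a $\delta$ fraction of errors chosen by an adversary with encoding and decoding oracles. The compiler is black-box and needs no other assumption. Consequently, non-adaptive zero-bit watermarks imply adaptive multi-user watermarks that tolerate any number of colluders and trace every user who contributes one block of text.

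Some structure in the errors is necessary. We give an oracle and a notion of paraphrase for which non-adaptively robust watermarks exist and adaptively robust ones do not.

## 1 Introduction

A watermark lets the provider of a language model recognize the model's output. It should be *undetectable* without the key, *sound* on unrelated text, and *robust* to edits. At a constant rate of edits, these requirements lead to *pseudorandom codes*: keyed error-correcting codes whose codewords look uniform [CG24]. Such a code gives a watermark, and a watermark for a model that flips coins is such a code.

**Adaptive robustness.** The first constructions tolerated errors chosen at random or after seeing a single output [CG24, GM24]. Cohen, Hoover, and Schoenbach [CHS24] observed that this says nothing about a user who sends a second prompt. They defined adaptive robustness and built multi-user watermarks from it. An early version of their paper claimed that, for certain schemes, it follows generically from non-adaptive robustness. They withdrew the claim after a counterexample of Christ and Gunn.

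Later work has proceeded one code at a time. Alrabiah et al. [AAC+25] proved adaptive robustness for a variant of the Christ–Gunn code by analyzing its parity checks. Christ et al. [CGG+25] obtained it from a conjecture about permuted codes. The known generic route to *ideal* security, where the adversary may also query the decoder, begins with a code that is already adaptively robust [AAC+25].

The obstacle to a generic proof is easy to state. Pseudorandomness suggests that an adversary learns nothing from extra codewords. But deciding whether an attack has succeeded requires the decoding key, and a reduction that holds the key cannot invoke pseudorandomness.

**One codeword under every key.** We give the encoder many independent keys, each with its own one-time pad. Each $n$-bit segment of a codeword is generated under one of them, chosen secretly. To check an attack on that segment, the reduction needs only the chosen key. The other keys remain pseudorandom.

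A pad can be chosen so as to turn any given string into a codeword. In the proof, we choose the pads of all the other keys so that the attacked segment is a codeword under *every key at once*. By pseudorandomness, the attack works just as well in this experiment. But now nothing identifies the chosen key, so the adversary must defeat a large fraction of the keys with a single $n$-bit string. A union bound shows that no string defeats as many as $n$ of them. With $8n$ keys, the segment survives with probability $7/8$. A Reed–Solomon code across segments makes the failure probability negligible.

### 1.1 Our contributions

1. **Every pseudorandom code yields an ideal one** (Theorem 3.3). We need only a zero-bit code with a noticeable advantage under random noise of rate $p$. We obtain an ideal code for messages of any polynomial length and any radius $\delta<p$. Our decoder returns a set of messages, so it is not subject to the limit $\delta<1/4$ for unique decoding. We also obtain ideal codes for a constant rate of insertions and deletions over a polynomial-size alphabet (Corollary 4.6).

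2. **Non-adaptive zero-bit and adaptive multi-user watermarking are equivalent for substitutions** (Theorems 5.1 and 5.2). They exist at the same error rates. In the multi-user scheme, neither the text needed for tracing nor the tracing time depends on the number of colluders. There may be $2^\lambda$ users, and they may query the tracer.

3. **The equivalence fails for general paraphrases** (Theorem 6.1). The reductions of [CHS24] work for every notion of approximation. Relative to an oracle, adaptive robustness cannot be obtained in that generality, even by changing the scheme.

Our codes are longer than the original by a polynomial factor, so these are feasibility results. They concern secret-key schemes and adversaries who do not know the key.

### 1.2 Related work

Undetectable watermarks were introduced in [CGZ24]. Pseudorandom codes have been built from variants of learning parity with noise and planted problems [CG24, GG25], from local weak pseudorandom functions [GM24], and from permuted codes [CGG+25]. The last construction tolerates binary edits by an adversary who knows the key, which ours does not. Huang et al. [HLMZ26] study public-key codes for edits.

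Pseudorandom codes cannot be built from standard generic primitives in a black-box way [GGW25, DMR25]. Ideal codes, in turn, do not imply key agreement in a black-box way [Yam26]. To our knowledge, no earlier work derives adaptive robustness from an arbitrary non-adaptively robust code.

Several of our ingredients are known. Randomizing errors with a permutation and a pad goes back to Lipton [Lip94]. Encoding a symbol by the choice of a zero-bit key is from [CHS24]. Lemma 4.4 adapts the authenticate-and-re-encode transformation of [AAC+25] to lists. Corollary 4.6 uses the indexing idea of [GM24], and Section 5 uses the sampler of [CG24]. Choosing a pad after the fact is familiar from non-committing encryption [CFGN96]. Cao [Cao26] finds obstructions to non-committing pseudorandom codes under adaptive corruption. We need much less: to open one codeword per key.

The new step is Lemma 4.3, which opens the same codeword under all keys and then counts.

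### 1.3 Outline

Section 2 recalls watermarks and two tools. Section 3 defines weak, ideal, and programmable codes and states the main theorem. Section 4 proves it. Section 5 builds multi-user watermarks. Section 6 gives the oracle separation. Two standard arguments appear in Appendix A.

## 2 Preliminaries

### 2.1 Notation

The security parameter is $\lambda$, and inequalities are asserted for sufficiently large $\lambda$. Schemes are stateless and run in probabilistic polynomial time. Efficient adversaries are polynomial-size circuits. Constants used by algorithms are rational. We ignore the negligible error of sampling with finitely many random bits.

We write $\mathrm{wt}$ for Hamming weight and $\Delta$ for normalized Hamming distance. An oracle is *pseudorandom* if no efficient adversary distinguishes it, with non-negligible advantage, from one that returns a fresh uniform string on each call.

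Approximation relations, written $v\approx y$, are efficiently decidable. *Radius $\delta$* refers to the relation $\Delta(v,y)\le\delta$ on strings of equal length.

### 2.2 Language models and watermarks

As in [CGZ24, CG24], we encode tokens in binary. A model is given by efficiently computable probabilities $\mathsf{next}(b\mid Q)$. On prompt $Q$, having produced $T$, it draws its next bit from $\mathsf{next}(\cdot\mid Q\|T)$. It stops when the text reaches a termination condition, after polynomially many bits. The model $\mathsf{Coin}_n$ completes its prompt to $n$ bits with fair coins.

We use the definitions of [CHS24]. A zero-bit watermark consists of algorithms $(\mathsf{KeyGen},\mathsf{Wat},\mathsf{Detect})$, the last deterministic. It is *undetectable* if oracle access to $\mathsf{Wat}_{\mathsf{sk}}$ is indistinguishable from oracle access to the model. It is *sound* if every fixed string of polynomial length is detected with negligible probability.

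Robustness is specified by a relation $\approx$ and a predicate $\mathsf{block}(\beta;Q)$, which says whether $\beta$ is a *block* in context $Q$. Each response is parsed into minimal blocks. A text $\hat T$ satisfies the condition $R_k$ if its substrings approximate at least $k$ blocks of the responses the adversary received.

A scheme is *adaptively $R_k$-robust* if an efficient adversary with oracle $\mathsf{Wat}_{\mathsf{sk}}$ has negligible probability of producing an undetected text satisfying $R_k$. For *non-adaptive* robustness, the adversary receives one response to a fixed prompt.

In a *multi-user* scheme, $\mathsf{Wat}$ also takes a user, and an algorithm $\mathsf{Trace}$ maps texts to sets of users. The scheme is *consistent* if undetected texts trace to the empty set. It is *$R_k$-robustly traceable* against a coalition if, except with negligible probability, a text that the coalition produces and that satisfies $R_k$ traces to a nonempty subset of the coalition.

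### 2.3 List decoding and counting

**Theorem 2.1** (Guruswami–Sudan [GS99]). *Given $s$ distinct points of $\mathbb F^2$, a degree bound $d$, and $t>\sqrt{ds}$, one can list in time $\mathrm{poly}(s,|\mathbb F|)$ all polynomials of degree less than $d$ that pass through at least $t$ of the points.*

**Lemma 2.2** (No string is exceptional for many keys). *Let $Z_1,\dots,Z_K$ be independent random subsets of $\{0,1\}^n$. Suppose $\Pr[v\in Z_a]\le 1/(4K)$ for all $v$ and $a$. Except with probability $2^{-n}$, every $v\in\{0,1\}^n$ lies in fewer than $n$ of the sets.*

*Proof.* A union bound over $v$ and over $n$ of the sets gives $2^n\binom Kn(4K)^{-n}\le2^{-n}$. ∎

## 3 Pseudorandom codes

### 3.1 Weak and ideal codes

**Definition 3.1** (Weak code). Let $0<p<1/2$ be a constant. A *$p$-weak code* consists of a key generator $\mathsf{Gen}$, a randomized encoder $\mathsf{Enc}_k()$ with outputs in $\{0,1\}^n$, and a decoder $\mathsf{Dec}_k:\{0,1\}^n\to\{0,1\}$. The oracle $\mathsf{Enc}_k$ is pseudorandom, and for some polynomial $g$,
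$$\Pr[\mathsf{Dec}_k(x\oplus e)=1]-\Pr[\mathsf{Dec}_k(u)=1]\ge 1/g(\lambda).$$
Here $k\gets\mathsf{Gen}(1^\lambda)$, $x\gets\mathsf{Enc}_k()$, $e\gets\mathrm{Ber}(p)^n$, and $u$ is uniform.

Every pseudorandom code in the sense of [CG24] that tolerates independent bit flips at rate $p$ gives a $p$-weak code.

**Definition 3.2** (Ideal code). Let $(\mathsf{Gen},\mathsf{Enc},\mathsf{Dec})$ have $L$-bit messages and codewords of length $N\ge\lambda$, with $\mathsf{Dec}$ returning a set of messages. It is *ideal for $\approx$* if no efficient adversary distinguishes the pair of oracles $(\mathsf{Enc}_{\mathsf{sk}},\mathsf{Dec}_{\mathsf{sk}})$, with non-negligible advantage, from the following pair.

- On message $m$, the ideal encoder draws a uniform $y$, records $(m,y)$, and returns $y$.
- On string $v$, the ideal decoder returns $\{m:\text{some recorded }(m,y)\text{ has }v\approx y\}$.

At a constant radius $\delta<1/4$, the balls around recorded strings are disjoint except with negligible probability, and we recover the definition of [AAC+25].

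**Theorem 3.3** (Main theorem). *If a $p$-weak code exists, then for every constant $0<\delta<p$ and every polynomial $L$ there is an ideal binary code with $L$-bit messages and radius $\delta$.*

The proof starts with two standard reductions, which we defer to Appendix A.

**Lemma 3.4.** *If a $p$-weak code exists, then:*

1. *There is one with $n\ge\lambda$ and a deterministic decoder for which $\Pr[\mathsf{Dec}_k(x\oplus e)=0]$ and $\Pr[\mathsf{Dec}_k(u)=1]$ are both at most $2^{-\lambda}$.*
2. *Pseudorandom functions exist.*

### 3.2 Programmable codes

A code is programmable if its key can be sampled after one of its codewords.

**Definition 3.5** (Programmable code). Let $\approx$ be a relation on $\{0,1\}^n$, with $n\ge\lambda$. A *programmable code for $\approx$* consists of algorithms $(\mathsf{Gen}',\mathsf{Enc}',\mathsf{Test},\mathsf{Prog})$, with $\mathsf{Test}$ deterministic, such that the following hold for some negligible $\nu$.

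- **(P1) Programming.** The pair $(\kappa,y)$ with $\kappa\gets\mathsf{Gen}'$ and $y\gets\mathsf{Enc}'_\kappa()$ has the same distribution as the pair with $y$ uniform and $\kappa\gets\mathsf{Prog}(y)$.
- **(P2) Pseudorandomness.** For every fixed $y$, the oracle $\mathsf{Enc}'_\kappa$ with $\kappa\gets\mathsf{Prog}(y)$ is pseudorandom, even to an adversary who knows $y$.
- **(P3) Non-adaptive robustness.** For all fixed $v\approx y$, $\Pr_{\kappa\gets\mathsf{Prog}(y)}[\mathsf{Test}_\kappa(v)=0]\le\nu$.
- **(P4) Soundness.** For every fixed $v$, $\Pr_{\kappa\gets\mathsf{Gen}'}[\mathsf{Test}_\kappa(v)=1]\le\nu$.

By (P1) and (P2), $\mathsf{Enc}'_\kappa$ is also pseudorandom when $\kappa\gets\mathsf{Gen}'$.

**Lemma 3.6** (Weak codes can be made programmable). *A $p$-weak code yields a programmable code of radius $p$.*

*Proof.* Take the code of Lemma 3.4(1). A new key is $\kappa=(k,\pi,z)$, where $k\gets\mathsf{Gen}$, $\pi$ is a uniform permutation of the coordinates, and $z$ is a uniform pad. Let $h_s=1^s0^{n-s}$, and define
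$$\mathsf{Enc}'_\kappa()=\pi(\mathsf{Enc}_k())\oplus z,\qquad \mathsf{Test}_\kappa(v)=\bigvee_{s=0}^n\mathsf{Dec}_k\bigl(\pi^{-1}(v\oplus z\oplus h_s)\bigr).$$
The algorithm $\mathsf{Prog}(y)$ samples $k$ and $\pi$ as before, draws $x\gets\mathsf{Enc}_k()$, and sets $z=y\oplus\pi(x)$. Put $\nu=(n+1)2^{-\lambda}$.

For (P1), condition on $(k,\pi,x)$. In both experiments, $(y,z)$ is uniform subject to $y\oplus z=\pi(x)$.

For (P2), a reduction with an oracle that is either $\mathsf{Enc}_k$ or uniform uses its first answer as $x$, and permutes and pads the later answers. In the first case it simulates the programmed key. In the second its outputs are independent and uniform.

For (P4), each of the $n+1$ inputs to $\mathsf{Dec}_k$ is uniform and independent of $k$, because of the pad. Take a union bound.

For (P3), let $w=\lfloor(n+1)p\rfloor$. This is a mode of the binomial distribution, so $\mathrm{Ber}(p)^n$ has weight $w$ with probability at least $1/(n+1)$. Hence $\mathsf{Dec}_k$ rejects a codeword plus an independent uniform error of weight $w$ with probability at most $\nu$.

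Now fix $v=y\oplus e$ with $\mathrm{wt}(e)\le pn$. As $s$ goes from $0$ to $n$, the weight of $e\oplus h_s$ changes by one at each step. It starts at most $w$ and ends at least $(1-p)n\ge w$. So it equals $w$ for some $s$ that depends only on $e$. For that $s$, the input to $\mathsf{Dec}_k$ is $x\oplus\pi^{-1}(e\oplus h_s)$. The error here is uniform of weight $w$ and independent of $(k,x)$. ∎

## 4 Non-adaptive to adaptive robustness

We first transmit a random seed that the adversary does not see. Chosen messages and decoding queries are added in Section 4.3.

**Definition 4.1** (Seed code). Let $(\mathsf{SGen},\mathsf{SEnc},\mathsf{SDec})$ encode $D$-bit seeds, with $\mathsf{SDec}$ deterministic and returning a set of seeds. On its $t$-th call, the oracle $\mathsf{Samp}_{\mathsf{sk}}$ draws a uniform seed $\mu_t$ and returns only $y^t\gets\mathsf{SEnc}_{\mathsf{sk}}(\mu_t)$.

The triple is a *seed code for $\approx$* if $\mathsf{Samp}_{\mathsf{sk}}$ is pseudorandom and, for every efficient $\mathcal A$, the following event has negligible probability when $v\gets\mathcal A^{\mathsf{Samp}_{\mathsf{sk}}}$:
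$$\mathtt{FAIL}:\quad\text{for some }t,\quad v\approx y^t\ \text{ and }\ \mu_t\notin\mathsf{SDec}_{\mathsf{sk}}(v).$$

### 4.1 Constructing seed codes

Fix a programmable code for $\approx$ of length $n$, a constant $0<\gamma\le1$, and a polynomial $d\ge\lambda$. Set
$$M=\lceil 8dn/\gamma^2\rceil.$$
Let $\mathbb F$ be a field of characteristic two with $M\le|\mathbb F|<2M$, and identify $[M]$ with a subset of $\mathbb F$. A seed is a polynomial $f$ over $\mathbb F$ of degree less than $d$, written with $D=d\log_2|\mathbb F|$ bits.

Codewords consist of $M$ segments of $n$ bits. Write $v\approx_\gamma y$ if $v_i\approx y_i$ for at least $\gamma M$ segments $i$. Figure 1 gives the construction.

```
SGen(1^λ)
  For i in [M] and a in F:  κ[i,a] ← Gen'(1^λ)
  Return sk = (κ[i,a])

SEnc_sk(f)
  For i in [M]:  y_i ← Enc' under key κ[i,f(i)]
  Return (y_1, ..., y_M)

SDec_sk(v)
  For i in [M]:  S_i ← { a : Test under key κ[i,a] accepts v_i }
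  If some |S_i| ≥ n:  Return ∅
  Return all f of degree < d with f(i) ∈ S_i for at least γM/2 indices i
```

**Figure 1.** A seed code for $\approx_\gamma$ from a programmable code for $\approx$.

The last line of the decoder involves at most $Mn$ points, and $\gamma M/2>\sqrt{dMn}$. It therefore takes polynomial time by Theorem 2.1.

**Claim 4.2** (The code is pseudorandom). *The oracle $\mathsf{Samp}_{\mathsf{sk}}$ of Figure 1 is pseudorandom.*

*Proof.* There are $M|\mathbb F|=\mathrm{poly}(\lambda)$ independent keys. Replace their encoders, one at a time, by uniform oracles. ∎

### 4.2 Robustness of seed codes

**Lemma 4.3** (The code is adaptively robust). *Figure 1 is a seed code for $\approx_\gamma$.*

*Proof.* It remains to bound $\mathtt{FAIL}$. Let $\mathcal A$ make exactly $q$ queries. Since $\nu$ is negligible, $\nu\le1/(4|\mathbb F|)$.

For each $i$, apply Lemma 2.2 and (P4) to the sets of strings accepted by the keys $\kappa_{i,a}$, $a\in\mathbb F$. Except with probability $M2^{-n}$ over the keys, no input makes any $S_i$ have size $n$ or more. The decoder then returns every polynomial that meets its threshold.

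Fix $t\in[q]$, and let $f$ and $y$ be the seed and answer of query $t$. Call the $M$ keys $\kappa_{i,f(i)}$ *active* and the other keys *idle*. By a union bound over $t$, it suffices to bound the event
$$\mathtt{MISS}:\quad v\approx_\gamma y\quad\text{and}\quad\bigl|\{i:\mathsf{Test}_{\kappa_{i,f(i)}}(v_i)=1\}\bigr|<\gamma M/2.$$
This event can be decided from $v$, $y$, and the active keys. Since $\mathsf{Samp}$ takes no input, we may draw $f$ and $y$ before running $\mathcal A$. All other queries use fresh seeds and may involve both active and idle keys.

**Hybrid 1 (Programming the active keys).** Draw $f$ and $y$ independently and uniformly. Draw each active key as $\kappa_{i,f(i)}\gets\mathsf{Prog}(y_i)$, and each idle key from $\mathsf{Gen}'$. Answer query $t$ with $y$ and the other queries as usual. By (P1), this is the real experiment.

**Hybrid 2 (Removing the idle keys).** Answer every call to the encoder of an idle key with a fresh uniform string.

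A distinguisher that holds $f$, $y$, and the active keys can run $\mathcal A$ and decide $\mathtt{MISS}$ with only oracle access to the idle encoders. Replacing these one at a time, pseudorandomness shows that $\Pr[\mathtt{MISS}]$ changes negligibly.

**Hybrid 3 (Programming the idle keys).** Draw every idle key independently as $\kappa_{i,a}\gets\mathsf{Prog}(y_i)$, and use its encoder again.

Conditioned on $f$ and $y$, all keys are independent. The same distinguisher and (P2) show that $\Pr[\mathtt{MISS}]$ differs negligibly from its value in Hybrid 2.

**The active keys are now hidden.** In Hybrid 3, every key $\kappa_{i,a}$ is drawn from $\mathsf{Prog}(y_i)$, whether it is active or idle. The polynomial $f$ is used only to define $\mathtt{MISS}$. We may therefore draw it after $y$, the keys, and $v$ have been fixed.

**Few keys reject.** Condition on $y$ and define
$$Z_{i,a}=\{w\in\{0,1\}^n: w\approx y_i\text{ and }\mathsf{Test}_{\kappa_{i,a}}(w)=0\}.$$
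These sets are independent. By (P3), each contains any fixed string with probability at most $\nu$. So by Lemma 2.2, except with probability $M2^{-n}$, for every $i$ every string lies in fewer than $n$ of the sets $(Z_{i,a})_a$.

Fix such keys and any $v\approx_\gamma y$. Let $I=\{i:v_i\approx y_i\}$ and $G=|I|$, so that $G\ge\gamma M\ge4d$. For $i\in I$, the set $B_i=\{a:v_i\in Z_{i,a}\}$ has size less than $n\le|\mathbb F|/8$.

Now draw $f$, and let $X=|\{i\in I:f(i)\in B_i\}|$. The values $f(i)$ are uniform and $d$-wise independent, so
$$\mathbb E\binom Xd\le\binom Gd8^{-d}.$$
If $\mathtt{MISS}$ occurs, then $G-X<\gamma M/2\le G/2$. In that case $X>G/2$, and
$$\binom Xd\Big/\binom Gd\ge\Bigl(\frac{G/2-d}{G}\Bigr)^d\ge4^{-d}.$$
By Markov's inequality, this has probability at most $2^{-d}$.

Thus $\Pr[\mathtt{MISS}]\le M2^{-n}+2^{-d}$ in Hybrid 3. Since $n,d\ge\lambda$, it is negligible in the real experiment. ∎

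### 4.3 From seed codes to ideal codes

**Lemma 4.4.** *Given a pseudorandom function and a seed code for $\approx$ with $D\ge L+2\lambda$ and codeword length at least $\lambda$, there is an ideal code for $\approx$ with $L$-bit messages and the same codeword length.*

*Proof.* Add three independent pseudorandom functions $F_1,F_2,F_3$ to the key. To encode $m$, draw $r\in\{0,1\}^\lambda$ and compute
$$c=m\oplus F_1(r),\qquad \mu=(r,c,F_2(r,c)),\qquad y=\mathsf{SEnc}_{\mathsf{sk}}(\mu;F_3(r)).$$
Here $F_2$ has $D-L-\lambda\ge\lambda$ output bits, and $F_3$ supplies the encoder's coins.

To decode $v$, consider each $\mu=(r,c,\tau)\in\mathsf{SDec}_{\mathsf{sk}}(v)$. Include $c\oplus F_1(r)$ in the answer if
$$\tau=F_2(r,c)\quad\text{and}\quad v\approx\mathsf{SEnc}_{\mathsf{sk}}(\mu;F_3(r)).$$

Replace the three functions by random functions, at negligible cost. Let $H$ be the experiment that keeps this encoder, records its pairs $(m_t,y^t)$, and uses the ideal decoder.

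In $H$, the values $r$ are distinct except with negligible probability. Up to that error, the seeds $\mu_t$ and the encoder's coins are fresh and uniform, whatever messages are chosen. So $H$ can be simulated using only $\mathsf{Samp}_{\mathsf{sk}}$. By pseudorandomness, $H$ is indistinguishable from the ideal experiment.

The experiment with the real decoder agrees with $H$ until the first query on which the two decoders differ. Fix $j$, and run $H$ until its $j$-th decoding query $v$. There are two ways the decoders can differ on $v$.

- *The real decoder omits a message $m_t$ with $v\approx y^t$.* The seed $\mu_t$ would pass both checks, so $\mu_t\notin\mathsf{SDec}_{\mathsf{sk}}(v)$. This is $\mathtt{FAIL}$ for the adversary that simulates $H$ and outputs $v$, and it has negligible probability.
- *The real decoder includes an extra message.* A recorded seed $\mu_t$ passes the checks only if $v\approx y^t$, and then it yields $m_t$. So the extra message comes from a new pair $(r,c)$ with a correct tag. The value $F_2(r,c)$ is independent of $\mathsf{sk}$ and $v$. There are polynomially many candidates, so this has probability $\mathrm{poly}(\lambda)2^{-\lambda}$.

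A union bound over $j$ completes the proof. ∎

**Theorem 4.5** (Programmable codes give ideal codes). *Suppose there are a pseudorandom function and a programmable code for $\approx$. For every constant $0<\gamma\le1$ and polynomial $L$, there is an ideal code with $L$-bit messages for $\approx_\gamma$. The same holds for any relation that implies $\approx_\gamma$.*

*Proof.* Apply Lemma 4.3 with $d=L+2\lambda$. A seed code for $\approx_\gamma$ is also one for any relation that implies $\approx_\gamma$. Apply Lemma 4.4. ∎

*Proof of Theorem 3.3.* Lemmas 3.4 and 3.6 give a pseudorandom function and a programmable code of radius $p$. Put $\gamma=1-\delta/p$. If $\Delta(v,y)\le\delta$, then at most a $\delta/p$ fraction of the segments have $\Delta(v_i,y_i)>p$. Hence $v\approx_\gamma y$, and Theorem 4.5 applies. ∎

The codeword length is $O((L+\lambda)n^2/\gamma^2)$, where $n$ is the length after amplification. For $\delta<\min\{p,1/4\}$, known transformations then bring the rate arbitrarily close to $1-h_2(\delta)$, where $h_2$ is the binary entropy function. See [Yam26, Theorems 3.6 and 3.7] for their statements and sources.

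### 4.4 Insertions and deletions

**Corollary 4.6.** *Suppose a $p$-weak code exists, and let $0<\delta<p$. For every polynomial $L$ there is a code with $L$-bit messages, over an alphabet of polynomial size, that is ideal for edit distance at most $\delta/4$ times the codeword length.*

*Proof.* Start with the binary seed code of radius $\delta$ from the preceding proof. Let $N$ be its length and let $N'=\lceil N\ln2\rceil$.

Convert a codeword $x$ to a string in $[N]^{N'}$ as follows. Draw a uniform $\sigma\in[N]^{N'}$, and let $A$ be its set of symbols. Starting from the support of $x$, add or delete uniformly random elements until the resulting set $S$ has size $|A|$. Output the image of $\sigma$ under a uniform bijection $A\to S$. To decode $v$, apply $\mathsf{SDec}$ to the indicator vector of its set of symbols.

If $x$ is uniform, then given $\sigma$ the bijection is a uniform injection $A\to[N]$. The output is then uniform. So the new code is pseudorandom.

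Except with negligible probability, both $\mathrm{wt}(x)$ and $|A|$ are within $\delta N/4$ of $N/2$ in every query. For $\mathrm{wt}(x)$, this follows from pseudorandomness and Hoeffding's inequality. For $|A|$, it follows from $\mathbb E|A|=N/2\pm O(1)$ and McDiarmid's inequality. Thus $S$ differs from the support of $x$ in at most $\delta N/2$ elements.

An edit changes the set of symbols by at most two elements. After at most $\delta N'/4\le\delta N/4$ edits, the indicator vector is therefore within radius $\delta$ of $x$. An attack on the new seed code gives an attack on the binary one. Apply Lemma 4.4. ∎

## 5 Building multi-user watermarks

We use codewords that encode the user's name to drive the model's sampling. The text agrees with the codeword only to the extent that the model has freedom. For a nonempty string $\beta$ in context $Q$, define
$$\mathsf{noise}(\beta;Q)=\frac1{|\beta|}\sum_{t=1}^{|\beta|}\max\Bigl\{0,\ 1-\frac1{2\theta_t}\Bigr\},\qquad\theta_t=\mathsf{next}(\beta_t\mid Q\|\beta_{<t}).$$
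A fair coin contributes $0$ and a forced bit contributes $1/2$. A step that outputs $1$ with probability $a$ contributes $|a-1/2|$ in expectation.

### 5.1 Constructing multi-user watermarks

Take an ideal binary code with $\lambda$-bit messages, length $N$, and radius $\delta$. Users are elements of $\{0,1\}^\lambda$, and the watermarking key is the code's key.

```
Wat_sk(u, Q)
  T ← empty string
  Repeat:
    x ← Enc_sk(u)                         // start a new window
    For t = 1, ..., N:
      a ← next(1 | Q‖T)
      Append 1 to T with probability a + (2x_t − 1)·min(a, 1−a),
        and append 0 otherwise
      If the model has terminated:  Return T

Trace_sk(T̂)
  Return the union of Dec_sk(v) over all N-bit substrings v of T̂

Detect_sk(T̂)
  Return 1 if Trace_sk(T̂) is nonempty, and 0 otherwise
```

**Figure 2.** A multi-user watermark from an ideal code.

### 5.2 Robustness against collusions

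Fix constants $\eta,\rho\ge0$ with $\eta+\rho<\delta<1/2$. Put $\varepsilon=(\delta-\eta-\rho)/2$ and $\ell=2N+\lceil N/\varepsilon\rceil$. A substring of a response is a *block* if it has length at least $\ell$ and noise at most $\eta$, in the context of the prompt and the preceding text. Approximation has radius $\rho$.

**Theorem 5.1** (Every contributor is traced). *For every model, the scheme of Figure 2 is undetectable, sound, and consistent. Let an efficient adversary with oracles $\mathsf{Wat}_{\mathsf{sk}}(\cdot,\cdot)$ and $\mathsf{Trace}_{\mathsf{sk}}(\cdot)$ output $\hat T$. Except with negligible probability:*

1. *Every user in $\mathsf{Trace}_{\mathsf{sk}}(\hat T)$ was named in a query to $\mathsf{Wat}$.*
2. *For every user $u$, if a substring of $\hat T$ approximates a block in a response to $u$, then $u\in\mathsf{Trace}_{\mathsf{sk}}(\hat T)$.*

*In particular, the scheme is $R_1$-robustly traceable against any number of colluders.*

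*Proof.* Consistency holds by construction. Each remaining experiment uses the code only through its two oracles, and its outcome is efficiently decidable. We may therefore use the ideal oracles. Soundness and (1) follow because the ideal decoder returns only recorded messages.

The bits $x_t$ are now independent and uniform. Averaging over $x_t$, the next bit is $1$ with probability $a$. This proves undetectability.

For (2), condition on the history before a query and on its response $T$. The likelihood of $T$ given the codeword bits is a product with one factor for each $x_t$. So these bits remain independent after conditioning. If the model assigned probability $\theta_t$ to the bit $T_t$, Bayes' rule gives
$$\Pr[x_t\ne T_t\mid T]=\frac{\theta_t-\min\{\theta_t,1-\theta_t\}}{2\theta_t}=\max\Bigl\{0,1-\frac1{2\theta_t}\Bigr\}.$$
By Hoeffding's inequality, a complete window is within distance its noise plus $\varepsilon$ of its codeword, except with probability $e^{-2\varepsilon^2N}$. By a union bound, assume this holds for every complete window in the experiment.

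Let $\beta$ be a block in a response to $u$, and let $\hat\beta$ be a substring of $\hat T$ with $\Delta(\hat\beta,\beta)\le\rho$. Charge each position of $\beta$ its contribution to the noise, plus one if $\hat\beta$ changes it. The total charge is at most $(\eta+\rho)|\beta|$.

Complete windows inside $\beta$ cover at least $|\beta|-2N$ positions. One of them therefore has average charge at most
$$\frac{(\eta+\rho)|\beta|}{|\beta|-2N}\le\eta+\rho+\varepsilon.$$
By the triangle inequality, the corresponding substring of $\hat\beta$ is within $\eta+\rho+2\varepsilon=\delta$ of a codeword recorded for $u$. The ideal decoder returns $u$ on that substring. ∎

Radii above $1/4$ matter here. If more than half the bits of a text are forced, its noise alone exceeds $1/4$.

Large radii also allow tracing after bit-by-bit mixing. Suppose a constant number $c$ of users combine outputs of $\mathsf{Coin}_\ell$ by copying each position from a random member. With overwhelming probability, the result is within distance $\rho$ of every output, provided $\rho>1/2-1/(2c)$. All $c$ users are then traced.

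### 5.3 The equivalence

**Theorem 5.2.** *For every $p^*\in(0,1/2]$, the following are equivalent.*

1. *For every $p<p^*$, a $p$-weak code exists.*
2. *For every $\delta<p^*$ and polynomial $L$, an ideal binary code with $L$-bit messages and radius $\delta$ exists.*
3. *For all $\eta+\rho<p^*$ there is a polynomial $\ell$ such that every model has a multi-user watermark with the guarantees of Theorem 5.1.*
4. *For every $\rho<p^*$ there is a polynomial $n$ such that $\mathsf{Coin}_n$ has an undetectable, sound, zero-bit watermark that is non-adaptively robust to changing a $\rho$ fraction of its response to the empty prompt.*

*Proof.* Theorem 3.3 gives (1)⇒(2), and Theorem 5.1 gives (2)⇒(3). For (3)⇒(4), take $\eta=0$ and $n=\ell$, and fix one user.

For (4)⇒(1), choose $p<\rho<p^*$. Let the encoder be $\mathsf{Wat}$ on the empty prompt and the decoder be $\mathsf{Detect}$. Replace responses of the wrong length, which occur negligibly often, by $0^n$. Undetectability gives pseudorandomness. By Markov's inequality, $\mathrm{Ber}(p)^n$ has weight at most $\rho n$ with probability at least $1-p/\rho$. Robustness and soundness then give advantage at least $1-p/\rho-\mathsf{negl}(\lambda)$. ∎

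## 6 Watermarking without programmability

Theorem 4.5 allows any relation, but it needs a programmable code. We show that non-adaptive robustness alone does not suffice. The counterexample in [CHS24] is one scheme that fails adaptively. Here every scheme does.

### 6.1 An oracle separation

The model is $\mathsf{Coin}_{2\lambda}$, and its blocks are its full responses to the empty prompt. In this section, a *text* is a $2\lambda$-bit string. For each $\lambda$, independently draw:

- a random bijection $E:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$;
- a random function $H$ with $\lambda$-bit outputs;
- a random function $\Phi:\{0,1\}^{2\lambda}\times\{0,1\}\times\{0,1\}^\lambda\to\{0,1\}^{8\lambda}$.

Let $\mathsf{key}(\beta)$ be the first component of $E^{-1}(\beta)$. The function $\Phi$ is injective except with probability $O(2^{-2\lambda})$. The oracle gives forward access to $E$ and to three further functions.

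- $\mathsf{Para}(\beta,\Lambda,w)$ takes a text, a list of texts, and a nonce. It returns $\Phi(\beta,b,H(\beta,\Lambda,w))$, where $b=1$ exactly when $\Lambda$ contains a text other than $\beta$ with the same key.
- $\mathsf{Rel}(v,\beta)=1$ exactly when $v=\beta$ or $v=\Phi(\beta,b,s)$ for some $b,s$. This defines $v\approx\beta$.
- $\mathsf{Det}(\kappa,v)=1$ exactly when some text $\beta$ with key $\kappa$ has $v=\beta$ or $v=\Phi(\beta,0,s)$ for some $s$.

A paraphrase thus keeps its mark unless it was made using a second text with the same key.

**Theorem 6.1.** *Let all algorithms have access to this oracle, and take probabilities over its choice. For the model, blocks, and relation above:*

1. *There is an undetectable, sound, non-adaptively $R_1$-robust watermark.*
2. *For every polynomial $k$, no undetectable, sound watermark is adaptively $R_k$-robust.*

*Proof of (1).* The key is a uniform $\kappa$. On the empty prompt, output $E(\kappa,r)$ for a fresh $r$. On other prompts, run the model. Detect by applying $\mathsf{Det}(\kappa,\cdot)$ to all substrings. When $\Phi$ is injective, each substring is accepted by at most one key, which gives soundness.

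Call a text *known* if it was the answer to one of the adversary's queries to $E$. Consider the following simulation, which does not use $\kappa$. Responses to prompts, and answers to new $E$ and $\mathsf{Para}$ queries, are fresh uniform strings. A query $\mathsf{Rel}(v,\beta)$ is accepted if $v=\beta$ or $v$ was returned as a paraphrase of $\beta$. A query $\mathsf{Det}(\kappa',v)$ is accepted in two cases: $v$ is a known text with key $\kappa'$, or $v$ was returned as a paraphrase of such a text, with no other known text of that key in the list.

Sample the hidden functions lazily. Both the marked and the unmarked experiment can be coupled with this simulation until one of the following happens:

- A key submitted to $E$ or $\mathsf{Det}$ is the key of a text that occurs in the transcript but is not known. This covers guessing $\kappa$.
- A freshly sampled $r$, text, or value of $H$ or $\Phi$ collides with an earlier value or submitted string.
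- The adversary submits a string in the range of $\Phi$ that $\mathsf{Para}$ has not returned, or $\Phi$ is not injective.

In the simulation, the keys of unknown texts and the unsampled values of $\Phi$ play no part in the adversary's view. Each event therefore has probability $\mathrm{poly}(\lambda)2^{-\lambda}$. This proves undetectability.

Finally, suppose the adversary receives only one response $\beta$, and count the substrings of its output as submitted. To win, it must output some $\Phi(\beta,1,s)$. Outside the events above, this requires submitting a second text with key $\kappa$. No known text has that key, and each other submitted text has it with probability $O(2^{-\lambda})$. ∎

*Proof of (2).* Fix an undetectable, sound scheme. Let $J\ge1$ bound the number of oracle queries made by $\mathsf{Detect}$ on inputs of length $8\lambda k$. A *batch* consists of $k$ responses to the empty prompt.

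The adversary collects $q=2J$ batches in a list $\Lambda$, and then one more batch $\beta_1,\dots,\beta_k$. It outputs $v=v_1\|\cdots\|v_k$, where $v_i=\mathsf{Para}(\beta_i,\Lambda,w_i)$ for fresh $\lambda$-bit nonces $w_i$. By undetectability, all responses are distinct texts except with negligible probability. Then $v$ satisfies $R_k$. Write $v_i=\Phi(z_i)$, with $z_i=(\beta_i,b_i,s_i)$.

**Replacing the paraphrases.** Let $u_1,\dots,u_k$ be independent uniform $8\lambda$-bit strings, with concatenation $u$. Obtain $\mathcal O'$ from the oracle $\mathcal O$ by resetting each $\Phi(z_i)$ to $u_i$.

Except with negligible probability, no $u_i$ or $v_i$ occurs among the oracle queries and answers of $\mathsf{KeyGen}$ and $\mathsf{Wat}$. For $u_i$ this is immediate. For $v_i$, the nonce makes $s_i$ a fresh uniform value, and $\Phi$ is injective.

On this event, exchanging each $u_i$ with $\Phi(z_i)$ leaves those executions unchanged, and so leaves the points $z_i$ unchanged. The exchange is thus a measure-preserving involution on the event. It follows that $\mathsf{Detect}^{\mathcal O}_{\mathsf{sk}}(v)$ and $\mathsf{Detect}^{\mathcal O'}_{\mathsf{sk}}(u)$ accept with negligibly different probabilities.

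**The detector misses the change.** The run $\mathsf{Detect}^{\mathcal O'}_{\mathsf{sk}}(u)$ agrees with $\mathsf{Detect}^{\mathcal O}_{\mathsf{sk}}(u)$ unless the latter makes a query of one of the forms
$$\mathsf{Para}(\beta_i,\cdot,\cdot),\qquad\mathsf{Rel}(\cdot,\beta_i),\qquad\mathsf{Det}(\mathsf{key}(\beta_i),\cdot)\ \text{ with }b_i=0.$$
Condition on $\mathcal O$, $\mathsf{sk}$, and $u$. The queries of the latter run are then fixed, and the responses are independent and identically distributed.

Let $\alpha$ be the largest conditional probability of any one response. Then $\mathbb E[\alpha^2]$ is at most the probability that two responses coincide, which is negligible by undetectability. Queries of the first two forms therefore occur with probability at most $Jk\,\mathbb E[\alpha]=\mathsf{negl}(\lambda)$.

For the third form, fix a queried key $\kappa'$. Let $\theta$ be the probability that a batch contains a text with this key. Unless two responses coincide, the third form requires that the last batch contain such a text and the first $q$ batches contain none. This has probability $\theta(1-\theta)^q\le1/q$. Summing over the queries gives at most $J/q=1/2$.

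By soundness, $\mathsf{Detect}^{\mathcal O}_{\mathsf{sk}}(u)$ accepts with negligible probability. So the adversary's output goes undetected with probability at least $1/2-\mathsf{negl}(\lambda)$. ∎

### 6.2 Can we do better?

**Binary edits.** Insertions and deletions misalign a pad, and Corollary 4.6 avoids this by using a large alphabet. We do not know whether every non-adaptively edit-robust binary code can be made programmable.

**Exposed keys.** Our proof uses the pseudorandomness of the idle keys. It gives no guarantee against an adversary who holds the whole secret key. Whether such a guarantee follows from a weak code remains open.

## A Proof of Lemma 3.4

**Amplification.** Concatenate codewords under $t=\lceil8\lambda g^2\rceil$ independent keys $k_1,\dots,k_t$. A hybrid argument preserves pseudorandomness. Include in the new key uniform strings $u_1,\dots,u_t$ and the coins for all decoder calls. Accept $(v_1,\dots,v_t)$ if
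$$\sum_{j=1}^t\bigl(\mathsf{Dec}_{k_j}(v_j)-\mathsf{Dec}_{k_j}(u_j)\bigr)\ge\frac t{2g}.$$
The summands are independent and lie in $[-1,1]$. Their mean is at least $1/g$ on a noisy codeword and is zero on a uniform string. Hoeffding's inequality bounds each error probability by $\exp(-t/(8g^2))\le2^{-\lambda}$.

**Pseudorandom functions.** Goldreich [Gol90] showed that pseudorandom generators exist if two efficiently samplable ensembles are computationally indistinguishable and have statistical distance bounded below by a positive constant. Generators give pseudorandom functions [GGM86].

Let the amplified code have $s\ge\lambda$ key bits. Compare $s$ noisy codewords under one key with $s$ uniform strings. These ensembles are computationally indistinguishable.

Call a key *selective* if it accepts at most a quarter of all strings. By Markov's inequality, the true key is selective except with probability $4\cdot2^{-\lambda}$. So in the first ensemble, some selective key accepts all $s$ strings with overwhelming probability. In the second, this happens with probability at most $2^s4^{-s}$. The statistical distance is therefore $1-\mathsf{negl}(\lambda)$. ∎
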